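# On the depth of ICNNs that approximate the maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakaev, Brunck, Hertrich, Reichman and Yehudayoff proved that an input convex neural network (ICNN) needs depth $n-1$ to compute the maximum of $n$ numbers exactly. We determine how much of this depth can be saved by allowing an error. The best uniform error on $[0,1]^n$ of an ICNN with depth $k\le n-2$ and unlimited width is $\Theta\big(\frac{n-1-k}{n}\big)$, and it is $(1-o(1))\frac{n-1-k}{2n}$ as $n-k\to\infty$. Thus, a fixed error $\varepsilon<1/2$ requires depth $(1-2\varepsilon+o(1))n$, and an error below $\frac1{228n}$ requires all $n-1$ layers. The lower bounds hold for all convex non-decreasing activations. For input convex networks with maximum gates of fan-in $q$, the best error is $\Theta(1-q^k/n)$ whenever $q^k<n$. The proofs replace the indecomposability of the simplex by explicit linear inequalities that all shallow networks satisfy.

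## 1 Introduction

A neural network can be made to compute a convex function by restricting the signs of its weights. The resulting model, the ICNN, was introduced by Amos et al. [2017]. It can approximate every Lipschitz convex function on a cube [Chen et al., 2019], but the restriction has a cost in depth. We measure this cost for the function
$$\mathsf{MAX}_n(x)=\max\{x_1,\dots,x_n\}.$$

We use the model and conventions of Bakaev et al. [2025]. Depth is the number of hidden layers, skip connections are allowed, and there is no bound on the width or the weights. Formally, $\mathsf{ICNN}_{n,0}$ is the set of affine functions on $\mathbb R^n$, and $\mathsf{ICNN}_{n,k}$ consists of the finite sums
$$\lambda+\sum_j a_j\,\mathsf{ReLU}(g_j),\qquad \lambda\text{ affine},\quad a_j\ge0,\quad g_j\in\mathsf{ICNN}_{n,k-1},$$
where $\mathsf{ReLU}(z)=\max\{0,z\}$. The quantity we study is
$$\mathsf{err}(n,k):=\inf_{F\in\mathsf{ICNN}_{n,k}}\ \max_{x\in[0,1]^n}|F(x)-\mathsf{MAX}_n(x)|.$$
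The constant function $1/2$ has error $1/2$.

**Motivation and Applications.** A trained network only approximates its target, and exact lower bounds can disappear once an error is allowed. Unrestricted networks of depth one, for example, cannot compute $\mathsf{MAX}_3$ but approximate every continuous function on the cube [Leshno et al., 1993]. It is therefore important to know whether the depth lower bounds for ICNNs survive approximation.

Lower bounds for approximation also apply to other activations. On a compact interval, every convex non-decreasing activation, such as softplus, is a uniform limit of functions $b_0+\sum_j a_j\mathsf{ReLU}(z-b_j)$ with $a_j\ge0$. A depth-$k$ ICNN with such activations is thus a uniform limit on the cube of functions in $\mathsf{ICNN}_{n,k}$, and its error is at least $\mathsf{err}(n,k)$.

## 2 Input convex neural networks

Without restrictions on the weights, the maximum needs very little depth. Safran et al. [2024] approximate it in mean square with depth two and size $O(n^2)$, and Brunck et al. [2026] compute it exactly in depth two. At the other extreme, ReLU networks with only non-negative weights cannot approximate it at any depth [Mikulincer and Reichman, 2022; Bakaev et al., 2025].

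ICNNs lie between these two models. Bakaev et al. [2025] showed that
$$\mathsf{MAX}_n\in\mathsf{ICNN}_{n,n-1}\setminus\mathsf{ICNN}_{n,n-2}.$$
Their proof uses the fact that every Minkowski summand of a simplex is a homothet of it, and gives no estimate of the error. Other exact depth separations appear in [Valerdi, 2024; Gagneux et al., 2025]. The lower bounds of Hertrich and Loho [2024] and Hertrich and Stargalla [2026] concern size, which is unlimited here.

Our first theorem gives the order of the error at every depth.

**Theorem 1.** *For all $0\le k\le n-2$,*
$$\frac{n-k}{456\,n}\ \le\ \mathsf{err}(n,k)\ \le\ \frac{n-1-k}{2n}.$$

*Proof Sketch.* The upper bound averages maxima of $k+1$ coordinates. For the lower bound, start at the center of the cube and raise coordinates to $1$. The maximum gains as much from raising one coordinate as from raising two. Bakaev et al. [2025] exclude this behavior for monotone networks by showing that their gradients are isotonic. We show that a shallow ICNN can behave in this way only if it is far from affine on the facets $\{x_i=1\}$, where the maximum is constant. To do so, we follow the centers of these $n$ facets from the output towards the inputs. A gate that vanishes at two centers has the wrong behavior on that pair. With fewer than $n-1$ layers, the network cannot separate the centers one at a time.

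The upper bound is proved in Appendix A and the lower bound in Appendix B. Our main result is that the simple averaging construction is asymptotically optimal, including its constant.

**Theorem 2.** *There is a constant $C$ such that, whenever $\Delta:=n-1-k\ge3$,*
$$\mathsf{err}(n,k)\ \ge\ \Big(1-C\,\frac{\ln\ln\Delta}{\ln\Delta}\Big)\frac{n-1-k}{2n}.$$

*Proof Sketch.* We move the starting point close to the origin, and compare two measures of mass about $n$ with the same mean. The first is spread over $n$ test points, each with one raised coordinate. The second has mass about $\Delta$ at the starting point, and the rest on vertices of the cube. When a gate vanishes at a small set of $s$ test points, we match them with one unit of mass on vertices where all $s$ coordinates are raised, and $s-1$ units at the starting point. Repeating this shows that, up to a small error, a shallow ICNN has at least as large an integral under the second measure as under the first. The integral of the maximum is smaller by about $\Delta$.

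The complete proof is in Appendix C. The two theorems immediately give the following.

**Corollary 3.** *For fixed $0<\varepsilon<1/2$, the least depth of an ICNN that approximates $\mathsf{MAX}_n$ on $[0,1]^n$ with uniform error $\varepsilon$ is*
$$(1-2\varepsilon+o(1))\,n.$$
*For $\varepsilon<\frac1{228n}$, it is exactly $n-1$.*

In particular, ICNNs of depth $o(n)$ are asymptotically no better than a constant function, whatever their width.

One might guess that the upper bound in Theorem 1 is always an equality. It is not, and the correction term in Theorem 2 is optimal up to the factor $\ln\ln\Delta$.

**Proposition 4.** *For every sufficiently large $n$, there is $k=\Theta(n/\ln n)$ such that*
$$\mathsf{err}(n,k)\le\Big(1-\frac1{40\ln n}\Big)\frac{n-1-k}{2n}.$$

The construction is in Appendix A.

## 3 Maxout networks

A stronger input convex model allows a gate to take the maximum of $q\ge2$ previously computed functions. Let $\mathsf{MO}^q_{n,0}$ be the affine functions. Let $\mathsf{MO}^q_{n,k}$ consist of the non-negative combinations of functions $\max\{g_1,\dots,g_q\}$ with $g_1,\dots,g_q\in\mathsf{MO}^q_{n,k-1}$. Define $\mathsf{err}_q(n,k)$ as before, using this class.

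For $q=2$, Valerdi [2024] showed that the exact depth of $\mathsf{MAX}_n$ is $\lceil\log_2n\rceil$. The closest earlier work on approximation is by Bakaev and Yehudayoff [2026], who use a measure of symmetry to separate the simplex from polytopes of small depth in this model. Uniform approximation, however, need not preserve the asymmetry of the simplex. The function $\max_ix_i+\varepsilon(\max_ix_i-\min_ix_i)$ has error $\varepsilon$. Its Newton polytope contains a translate of its reflection after dilation by $1+1/\varepsilon$, whereas the simplex needs dilation by $n-1$.

We obtain the order of the uniform error in this model as well, with constants independent of the fan-in.

**Theorem 5.** *If $q\ge2$ and $q^k<n$, then*
$$\frac{n-q^k}{3088\,n}\ \le\ \mathsf{err}_q(n,k)\ \le\ \frac{n-q^k}{2n}.$$

For example, when $q=2$ and $n$ is a power of two, saving a single layer already forces a constant error.

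*Proof Sketch.* A maximum gate divides the test points among its inputs. The argument for Theorem 1 then incurs a constant loss in every layer. We smooth the tests by randomizing a random set of coordinates. The losses become a geometric series.

The complete proof is in Appendix D.

## 4 Limitations and future work

Our results concern the uniform norm. They do not determine the best mean error under the uniform distribution on the cube, where a constant function already has error $O(1/n)$. The exact value of $\mathsf{err}(n,k)$ also remains open, as does the sharp constant for maxout networks. It would be interesting to find similar inequalities for other targets, such as the sum of the $r$ largest coordinates.

## A Upper bounds

Since $\max\{g,\lambda\}=\lambda+\mathsf{ReLU}(g-\lambda)$, a maximum of $k+1$ affine functions belongs to $\mathsf{ICNN}_{n,k}$. A maximum of $q^k$ affine functions belongs to $\mathsf{MO}^q_{n,k}$. Also, if
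$$\gamma\,\mathsf{MAX}_n\le F\le\mathsf{MAX}_n\quad\text{on }[0,1]^n,\tag{1}$$
then $F+\frac{1-\gamma}2$ has error at most $\frac{1-\gamma}2$.

*Proof of the upper bounds in Theorems 1 and 5.* Let $L=k+1$ or $L=q^k$, respectively. With indices modulo $n$, set
$$F(x)=\frac1n\sum_{j=1}^n\max\{x_{j+1},\dots,x_{j+L}\}.$$
A largest coordinate appears in $L$ terms, so (1) holds with $\gamma=L/n$. ∎

*Proof of Proposition 4.* Let $s=\lceil32\ln n\rceil$ and $k=\lceil n/s\rceil$. Partition $[n]$ into sets $I_1,\dots,I_k$ of size at most $s$. With independent uniform signs $\sigma_i$, define
$$G(x)=\mathbb E\max\Big\{0,\sum_{i\in I_1}\sigma_ix_i,\dots,\sum_{i\in I_k}\sigma_ix_i\Big\}.$$
Then $G\in\mathsf{ICNN}_{n,k}$. On the cube, the block containing a largest coordinate gives $G\ge\frac12\mathsf{MAX}_n$. The standard bound for a maximum of subgaussian variables gives $G\le\sqrt{2s\ln(k+1)}\,\mathsf{MAX}_n$. A multiple of $G$ therefore satisfies (1) with
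$$\gamma=\frac1{\sqrt{8s\ln(k+1)}}=\frac{1+o(1)}{16\ln n}.$$
Meanwhile, $\kappa:=\frac{k+1}n=\frac{1+o(1)}{32\ln n}$. The claim follows from $1-\gamma\le(1-\kappa)(1-(\gamma-\kappa))$. ∎

## B Lower bounds for ICNNs

### Two tests

Fix $0<\eta\le1/2$ and put $B=\eta^{-2}$. For $T\subseteq[n]$, let $p_T$ be the point with coordinates $1$ on $T$ and $\eta$ elsewhere. We write $o=p_\emptyset$, and abbreviate $p_i$, $p_{ij}$ and $p_{ijl}$. Let $X\in\{0,1\}^n$ have independent coordinates of mean $\eta$. For $i\ne j$, define
$$J_i(g)=\mathbb E[g(X)\mid X_i=1]-g(p_i),$$
$$\alpha_{ij}(g)=g(p_i)+g(p_j)-g(p_{ij})-g(o).$$
The first is a gap in Jensen's inequality, so it is non-negative for convex $g$. The second measures the failure of supermodularity. For $R\subseteq[n]$, let $J_R$ be the **sum** of $J_i$ over $i\in R$, and let $\alpha_R$ be the **average** of $\alpha_{ij}$ over pairs in $R$. Throughout, $r,r',s$ denote the sizes of sets $R,R',S$.

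We have $J_i(\mathsf{MAX}_n)=0$ and $\alpha_{ij}(\mathsf{MAX}_n)=1-\eta$. So, if $F$ has error $\varepsilon$, then
$$J_{[n]}(F)\le2\varepsilon n,\qquad\alpha_{[n]}(F)\ge1-\eta-4\varepsilon.\tag{2}$$

Call a linear functional *balanced* if it vanishes on affine functions. Both tests are balanced. An inequality between balanced functionals is trivial in depth zero. In depth $k\ge1$, it suffices to check it for a single gate $G=\mathsf{ReLU}(g)$ with $g\in\mathsf{ICNN}_{n,k-1}$. This is why width plays no role.

For such a gate, call $i$ *active* if $g(p_i)>0$, and *inactive* otherwise. Since $G\ge g$ and $G\ge0$,
$$\begin{aligned}
J_i(g)&\le J_i(G)&&\text{if }i\text{ is active},\\
\alpha_{ij}(G)&\le\alpha_{ij}(g)&&\text{if }i,j\text{ are active},\\
\alpha_{ij}(G)&\le0&&\text{if }i,j\text{ are inactive}.
\end{aligned}\tag{3}$$
Following the active indices is the analog of following vertices of a polytope, as in [Valerdi, 2024; Bakaev et al., 2025]. The next claim replaces indecomposability. A *tangent* of a convex function $g$ at $p$ is an affine function $\lambda\le g$ with $\lambda(p)=g(p)$.

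**Claim 6.** *Let $g:\mathbb R^n\to\mathbb R$ be convex.*

1. *If $\lambda$ is a tangent at $p_i$ and $i\in T$, then $0\le(g-\lambda)(p_T)\le\eta^{1-|T|}J_i(g)$.*
2. *For any two pairs $e,e'$, we have $|\alpha_e(g)-\alpha_{e'}(g)|\le B\,(J_e(g)+J_{e'}(g))$.*

*Proof.* Put $h=g-\lambda\ge0$. By Jensen's inequality,
$$J_i(g)=\mathbb E[h(X)\mid X_i=1]\ge\eta^{|T|-1}\,\mathbb E[h(X)\mid X_l=1\ \forall l\in T]\ge\eta^{|T|-1}h(p_T).$$
For the second part, let $i,j,l$ be distinct and put
$$\delta_j(i,l)=g(p_j)-g(p_{ij})-g(p_{jl})+g(p_{ijl}).$$
Subtracting a tangent at $p_j$ does not change this expression. By the first part it lies between $-2J_j/\eta$ and $J_j/\eta^2$, so $|\delta_j(i,l)|\le BJ_j$. Moreover,
$$\alpha_{ij}-\alpha_{il}=\delta_j(i,l)-\delta_l(i,j).\tag{4}$$
This handles intersecting pairs. For disjoint pairs, apply (4) twice. ∎

### An inequality for shallow networks

**Lemma 7.** *If $F\in\mathsf{ICNN}_{n,k}$ and $r\ge k+2$, then*
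$$(r-k)\,\alpha_R(F)\le28B\,J_R(F).$$

*Proof.* Fix a real $\rho\ge1$. We prove by induction on $k$ that if $0<c\le\rho$ and $r\ge k+c+\rho$, then
$$c\,\alpha_R(F)\le B\,C(r,c)\,J_R(F),\qquad C(r,c):=12+\frac{2c}\rho-\frac{6\rho}r.\tag{5}$$
Here $r\ge2$ and $6\le C(r,c)\le14$. The lemma follows by taking $c=\rho=(r-k)/2$.

Consider a gate $G=\mathsf{ReLU}(g)$. Let $S$ be the set of inactive indices in $R$, and let $R'=R\setminus S$. Functionals without an argument are evaluated at $G$.

If $s=0$, then (5) follows from (3) and the induction hypothesis for $g$. If $s\ge2$, then $\alpha_S\le0$, and averaging Claim 6 gives
$$\alpha_R\le2B\Big(\frac{J_S}s+\frac{J_R}r\Big).\tag{6}$$
When $s\ge c+1$, this yields $c\,\alpha_R\le4BJ_R$, as needed.

It remains to treat $1\le s<c+1$. Put $c'=c-(s-1)>0$. Then $r'\ge(k-1)+c'+\rho$, so induction and (3) give
$$c'\alpha_{R'}\le B\,C(r',c')\,J_{R'}.\tag{7}$$
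By (6), or trivially if $s=1$,
$$(s-1)\,\alpha_R\le B\Big(4J_S+\frac{2(c-c')}\rho J_{R'}\Big).\tag{8}$$
Finally, let $e$ be a uniform pair in $R$. Conditioned on missing $S$, it is uniform in $R'$. By Claim 6,
$$\alpha_R-\alpha_{R'}\le B\;\mathbb E\Big[\mathbf 1_{e\cap S\ne\emptyset}\Big(J_e+\frac{2J_{R'}}{r'}\Big)\Big].$$
The pair contains a given index with probability $2/r$, and meets $S$ with probability at most $2s/r$. It both meets $S$ and contains a given index of $R'$ with probability $\frac{2s}{r(r-1)}\le\frac{2s}{rr'}$. Using $c'\le\rho\le r$ and $\frac s{rr'}=\frac1{r'}-\frac1r$, we obtain
$$c'(\alpha_R-\alpha_{R'})\le B\Big(2J_S+6\rho\Big(\frac1{r'}-\frac1r\Big)J_{R'}\Big).\tag{9}$$
The sum of (7), (8) and (9) is $c\,\alpha_R\le B\,(6J_S+C(r,c)J_{R'})$, which implies (5). ∎

*Proof of the lower bound in Theorem 1.* Take $\eta=1/2$ and $R=[n]$. Lemma 7 and (2) give $(n-k)(\frac12-4\varepsilon)\le224\,\varepsilon n$. Hence $n-k\le456\,\varepsilon n$. ∎

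## C The sharp constant

This appendix proves Theorem 2. By enlarging $C$, we may assume that $\Delta=n-1-k$ exceeds any given absolute constant.

### Proof outline

We build a balanced functional whose negative coefficients are all at the points $p_i$. We show that it is almost non-negative on shallow networks, by removing inactive indices in small groups. The removed coordinates are replaced by their means using Jensen's inequality. This is the classical comparison of measures in the convex order [Blackwell, 1953], carried out one gate at a time. Lemma 7 controls the errors and the last step.

### The construction of the functional

The following parameters are fixed throughout:
$$d=\Big\lfloor\frac{\ln\Delta}{2\ln\ln\Delta}\Big\rfloor,\qquad\eta=\frac1d,\qquad\theta=1-\eta,\qquad K=d^d\le\sqrt\Delta,\qquad\rho=\eta\Delta.$$
We use the notation of Appendix B with this $\eta$. Define
$$\varphi(z)=\begin{cases}z,&z\ge K,\\ Ke^{z/K-1},&z\le K.\end{cases}$$
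This function is positive, convex and differentiable, with $\varphi(z)\ge z$. For $y\ge0$, it satisfies
$$0<\varphi'\le1,\qquad K\varphi'\le\varphi,\qquad\varphi'(z+y)\le e^{y/K}\varphi'(z).\tag{10}$$

Let $X^R$ agree with $X$ on $R$ and equal $\eta$ elsewhere. Put $t=\sum_{i\in R}X_i$. For a real parameter $c$, define
$$\Pi_{R,c}(g)=\mathbb E\big[\varphi(t/\eta-c)\,g(X^R)\big].$$
Let $t_-$ be binomial with parameters $r-1$ and $\eta$. We associate three numbers with $(r,c)$:
$$\mu=\mathbb E\,\varphi(t/\eta-c),\qquad w=\eta\,\mathbb E\big[\varphi((t_-+1)/\eta-c)-\varphi(t_-/\eta-c)\big],\qquad a=rw-\mu.$$
Our functional is
$$\Phi_{R,c}(g)=\Pi_{R,c}(g)+a\,g(o)-w\sum_{i\in R}g(p_i).$$
It is balanced, since $\Pi_{R,c}(1)=\mu$, and $\Pi_{R,c}(x_i-\eta)$ equals $\theta w$ for $i\in R$ and zero otherwise.

Call $(r,c)$ *admissible* if $c\ge1$ and $r\ge c/\theta^2+\rho$.

**Claim 8.** *If $(r,c)$ is admissible, then*
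$$1-r^{-4}\le w\le1,\qquad 0\le c-2r^{-3}\le a\le c.$$

*Proof.* We have $c\le(1-\eta)r$, $r\ge\Delta/d$ and $K\le\sqrt\Delta$. For large $\Delta$, it follows that $c+K\le(1-\eta/2)(r-1)$. By Hoeffding's inequality,
$$\Pr[t_-/\eta-c<K]\le e^{-\eta^4(r-1)/2}\le r^{-4}.$$
The same bound holds for $t$. The quantity $\eta(\varphi(z+1/\eta)-\varphi(z))$ lies in $[0,1]$ and equals $1$ for $z\ge K$. This bounds $w$. For $-c\le z\le K$, we have $0\le\varphi(z)-z\le K+c\le r$. Thus $r-c\le\mu\le r-c+r^{-3}$, which bounds $a$. ∎

### Removing inactive indices

In the next two lemmas, $S\subseteq R$ has size $1\le s\le d$, and
$$R'=R\setminus S,\qquad c'=c-\theta(s-1).$$
We write $\mu',w',a'$ for the numbers associated with $(r',c')$.

**Lemma 9.** *If $G$ is convex and non-negative, then $\Pi_{R,c}(G)\ge\Pi_{R',c'}(G)$.*

*Proof.* Condition on the coordinates in $R'$. Put $z=\sum_{i\in R'}X_i/\eta-c$ and $u=\sum_{i\in S}X_i$. Consider the weight
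$$W=\varphi(z)+\varphi'(z)\big(u/\eta-\eta^{-s}\mathbf 1_{u=s}\big).$$
By (10) and $\eta^{-s}\le K$, we have $W\ge0$. By convexity, $W\le\varphi(z+u/\eta)$. Taking expectations over the coordinates in $S$,
$$\mathbb EW=\varphi(z)+(s-1)\varphi'(z),\qquad\mathbb E[W(X_i-\eta)]=\varphi'(z)(\theta-\theta)=0\quad(i\in S).$$
So the $W$-weighted mean of $X^R$ is $X^{R'}$. Jensen's inequality gives
$$\mathbb E\big[\varphi(z+u/\eta)\,G(X^R)\big]\ge\mathbb E\big[W\,G(X^R)\big]\ge(\mathbb EW)\,G(X^{R'}).$$
Since $K\ge d^2$, we have $\theta e^{d/K}\le(1-\eta)e^\eta\le1$. By (10),
$$\varphi(z+\theta(s-1))\le\varphi(z)+\theta(s-1)e^{d/K}\varphi'(z)\le\mathbb EW.$$
The left side is the weight used in $\Pi_{R',c'}$. Averaging over the coordinates in $R'$ completes the proof. ∎

**Lemma 10.** *Suppose that $(r,c)$ and $(r',c')$ are admissible. Let $G\in\mathsf{ICNN}_{n,r-2}$ be non-negative, with $G(p_i)=0$ for all $i\in S$. Then*
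$$\Phi_{R,c}(G)\ge\Phi_{R',c'}(G)-17B\,(r')^{-3}J_R(G).$$

*Proof.* Put $v=\max\{0,w-w'\}$. Claim 8 gives $v\le(r')^{-4}$. We first check that
$$a-a'\ge r'v.\tag{11}$$
If $s\ge2$, then $a-a'\ge\theta-2r^{-3}\ge(r')^{-3}$. If $s=1$, then $c'=c$, and convexity of $\varphi$ gives $w\ge w'$. Conditioning on the removed coordinate gives $\mu-\mu'=w$. Hence $a-a'=r'(w-w')$, and (11) holds in this case too.

Lemma 9, inequality (11) and $G\ge0$ imply
$$\begin{aligned}\Phi_{R,c}(G)-\Phi_{R',c'}(G)&\ge(a-a')\,G(o)-(w-w')\sum_{j\in R'}G(p_j)\\&\ge-v\sum_{j\in R'}\big(G(p_j)-G(o)\big).\end{aligned}$$
Fix $i\in S$. For every $j\in R'$,
$$G(p_j)-G(o)=\alpha_{ij}(G)+G(p_{ij}).$$
The zero function is a tangent of $G$ at $p_i$, so Claim 6 gives $G(p_{ij})\le BJ_R(G)$. Claim 6 and Lemma 7 give
$$\alpha_{ij}(G)\le\alpha_R(G)+2BJ_R(G)\le16BJ_R(G).$$
Each of the $r'$ summands is therefore at most $17BJ_R(G)$. ∎

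### The last step

Once $c$ is small, we use a bound that holds for all convex functions.

**Lemma 11.** *Let $(r,c)$ be admissible and put $a_*=a+\varphi(-c)\ge0$. For every convex $g$,*
$$\Phi_{R,c}(g)\ge-a_*\Big(\alpha_R(g)+\frac{J_R(g)}{\eta r}\Big).$$

*Proof.* For $j\in R$, define the non-negative weight
$$W_j=\big(\varphi(t/\eta-c)-\varphi(-c)\big)\,X_j/t,$$
with $W_j=0$ when $t=0$. Then $\varphi(t/\eta-c)=\varphi(-c)+\sum_jW_j$. Let $\lambda_j$ be a tangent of $g$ at $p_j$. By Jensen's inequality,
$$\Pi_{R,c}(g)\ge\varphi(-c)\,g(o)+\sum_{j\in R}\mathbb E\big[W_j\lambda_j(X^R)\big].\tag{12}$$

The weight $W_j$ is supported on $X_j=1$ and is symmetric in the other coordinates of $R$. So there are numbers $u,v$, independent of $j$, such that every affine $\lambda$ satisfies
$$\mathbb E\big[W_j\lambda(X^R)\big]=u\,\lambda(p_j)+\frac v{r-1}\sum_{l\in R\setminus\{j\}}\big(\lambda(p_{jl})-\lambda(p_j)\big).$$
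Summing over $j$ with $\lambda=1$ gives $ru=\mu-\varphi(-c)$. Summing with $\lambda=x_i-\eta$ for some $i\in R$ gives $u+v=w$. Consequently, $v=a_*/r\ge0$.

By Claim 6, $\lambda_j(p_{jl})\ge g(p_{jl})-J_j(g)/\eta$. The $j$th summand in (12) is thus at least
$$w\,g(p_j)-\frac v{r-1}\sum_{l\in R\setminus\{j\}}\big(2g(p_j)-g(p_{jl})\big)-\frac{vJ_j(g)}\eta.$$
Adding these bounds gives
$$\Pi_{R,c}(g)\ge\varphi(-c)\,g(o)+w\sum_{j\in R}g(p_j)-a_*\big(\alpha_R(g)+g(o)\big)-\frac{a_*J_R(g)}{\eta r},$$
which rearranges to the claim. ∎

### The lower bound proof

Define
$$\gamma_r=\frac{58KB}\rho+17B\sum_{\rho\le l<r}l^{-3},$$
where the sum is over integers. Uniformly in $r$, we have $\gamma_r=O(d^3/\sqrt\Delta)$. So $\gamma_r\le\eta$ for large $\Delta$.

**Lemma 12.** *If $F\in\mathsf{ICNN}_{n,h}$, $c\ge1$ and $r\ge h+c/\theta^2+\rho$, then*
$$\Phi_{R,c}(F)\ge-\gamma_rJ_R(F).$$

*Proof.* We use induction on $h+r$. Both sides are balanced, so we may assume that $h\ge1$ and that $F$ is a gate $G=\mathsf{ReLU}(g)$.

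**Case (a).** Suppose $c\le d+1$. Then $a_*\le2K$. Since $r-h\ge\rho\ge2$, Lemma 7 gives $\alpha_R(G)\le28BJ_R(G)/\rho$. Lemma 11 now gives $\Phi_{R,c}(G)\ge-58KBJ_R(G)/\rho$.

**Case (b).** Suppose $c>d+1$ and $R$ contains at least $d$ inactive indices. Let $S$ consist of $d$ of them. Then $c'=c-\theta^2d\ge1$ and $r'\ge h+c'/\theta^2+\rho$. Apply Lemma 10, and then the induction hypothesis for $G$ and $(R',c')$:
$$\Phi_{R,c}(G)\ge-\gamma_{r'}J_{R'}(G)-17B(r')^{-3}J_R(G)\ge-\gamma_rJ_R(G).$$

**Case (c).** Suppose $c>d+1$ and the set $S$ of all inactive indices in $R$ has size less than $d$. Define $R',c'$ as before, or set $(R',c')=(R,c)$ if $S$ is empty. Then $c'\ge1$ and $r'\ge(h-1)+c'/\theta^2+\rho$.

The only negative coefficients of $\Phi_{R',c'}$ are at the points $p_i$ with $i\in R'$, where $G=g$. Elsewhere $G\ge g$. By induction and (3),
$$\Phi_{R',c'}(G)\ge\Phi_{R',c'}(g)\ge-\gamma_{r'}J_{R'}(g)\ge-\gamma_{r'}J_{R'}(G).$$
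If $S$ is empty, we are done. Otherwise, Lemma 10 finishes the proof as in case (b). ∎

*Proof of Theorem 2.* Let $F\in\mathsf{ICNN}_{n,k}$ have error $\varepsilon$. Take $R=[n]$ and $c=\theta^3\Delta$, so that $k+c/\theta^2+\rho=k+\Delta\le n$. By Lemma 12 and (2),
$$\Phi_{R,c}(F)\ge-2\eta\varepsilon n.$$
On the other hand,
$$\Phi_{R,c}(\mathsf{MAX}_n)\le\mu+a\eta-wn=-\theta a.$$
The absolute values of the coefficients of $\Phi_{R,c}$ sum to $\mu+a+wn=2wn\le2n$. Hence $\Phi_{R,c}(F)\le-\theta a+2\varepsilon n$.

Claim 8 gives $a\ge\theta^3\Delta-1\ge\theta^4\Delta$. Combining these bounds,
$$\varepsilon\ge\frac{\theta^5}{1+\eta}\cdot\frac\Delta{2n}\ge\Big(1-\frac6d\Big)\frac\Delta{2n}.\qquad∎$$

## D Lower bounds for maxout networks

We prove the lower bound in Theorem 5, using the notation of Appendix B with $\eta=1/2$.

### Smoothed tests

For $T,A\subseteq[n]$, let $g(T;A)$ be the expected value of $g$ at a point whose coordinates are $1$ on $T$, independent uniform bits on $A\setminus T$, and $1/2$ elsewhere. For convex $g$, this is increasing in $A$ by Jensen's inequality. Let $A_\tau$ contain each index independently with probability $\tau$, and set
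$$\hat g(T)=\int_0^1\mathbb E\,g(T;A_\tau)\,d\tau.$$
The smoothed tests are the balanced functionals
$$H_i(g)=\hat g(i)-g(p_i),\qquad\beta_{ij}(g)=\hat g(i)+\hat g(j)-\hat g(ij)-g(o).$$
As before, $H_R$ is a sum and $\beta_R$ is an average. For convex $g$, we have $0\le H_i(g)\le J_i(g)$.

The benefit of smoothing is the factor $1/|Q|$ outside the parentheses below.

**Lemma 13.** *If $g$ is convex, $Q\subseteq R$ and $|Q|\ge2$, then*
$$|\beta_R(g)-\beta_Q(g)|\le\frac{192}{|Q|}\Big(\frac{J_Q(g)}{|Q|}+\frac{J_R(g)}r\Big).$$

*Proof.* For distinct $i,j,l$, let
$$M_j(i,l)=\big|\hat g(j)-\hat g(ij)-\hat g(jl)+\hat g(ijl)\big|,$$
and let $M_j(i,l)=0$ otherwise. We first show that for all $U,V\subseteq[n]$,
$$\sum_{i\in U,\,l\in V}M_j(i,l)\le8\,(|U|+|V|)\,J_j(g).\tag{13}$$

Fix $\tau$, set coordinate $j$ to $1$, and condition on the coordinates outside $\{i,j,l\}$. This leaves a convex function $h$ on the unit square. The expression inside the absolute value becomes a balanced combination of four averages of $h$, two with each sign. Subtract a tangent at the center, and let $\Gamma$ be the mean of the resulting function over the four corners. This function takes values in $[0,4\Gamma]$, so the expression has absolute value at most $8\Gamma$. Writing $f(A)=g(\{j\};A)$, we get
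$$M_j(i,l)\le8\int_0^1\mathbb E\big[f(A_\tau\cup\{i,l\})-f(A_\tau\setminus\{i,l\})\big]\,d\tau.$$

For a set function $\psi$, put $\partial_i\psi(A)=\psi(A\cup\{i\})-\psi(A\setminus\{i\})$. Differentiating $\mathbb E\,\psi(A_\tau)$ gives the identity of Owen [1972]:
$$\sum_i\int_0^1\mathbb E\,\partial_i\psi(A_\tau)\,d\tau=\psi([n])-\psi(\emptyset).$$
The difference $f(A\cup\{i,l\})-f(A\setminus\{i,l\})$ is the sum of $\partial_i$ applied to $A\mapsto f(A\setminus\{l\})$ and $\partial_l$ applied to $A\mapsto f(A\cup\{i\})$. Both set functions are increasing, with total increase at most $J_j(g)$. Summing the first term over $i$ for each $l$, and the second over $l$ for each $i$, proves (13).

Now take independent uniform ordered pairs $(i,j)$ in $Q$ and $(i',j')$ in $R$, each with distinct entries. Identity (4) also holds for the smoothed tests. If $j'\ne i$, passing through the pair $\{i,j'\}$ gives
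$$|\beta_{ij}-\beta_{i'j'}|\le M_j(i,j')+M_{j'}(i,j)+M_i(j',i')+M_{i'}(j',i).$$
If $j'=i$, the difference is at most $M_j(i,i')+M_{i'}(i,j)$. In either case, it is bounded by the sum of all six terms.

The law of the four indices has density at most $4$ with respect to independent uniform choices. By (13), the expectation of each term is at most $64/|Q|$ times the average of $J_l(g)$ over the set from which its subscript is drawn. Three subscripts are drawn from $Q$ and three from $R$. ∎

### The lower bound proof

**Lemma 14.** *If $F\in\mathsf{MO}^q_{n,k}$ and $0<c\le(r-q^k)/2$, then*
$$c\,\beta_R(F)\le H_R(F)+C_kJ_R(F),\qquad C_k:=192\sum_{l=0}^{k-1}q^{-l}\le384.$$

*Proof.* We use induction on $k$. The case $k=0$ holds because the functionals are balanced. For $k\ge1$, it suffices to consider $G=\max\{g_1,\dots,g_q\}$ with $g_b\in\mathsf{MO}^q_{n,k-1}$.

Partition $R$ into sets $R_1,\dots,R_q$, of sizes $r_1,\dots,r_q$, so that $G(p_i)=g_b(p_i)$ for $i\in R_b$. We can write $c=\sum_bc_b$ with
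$$0\le c_b\le\tfrac12\max\{0,\,r_b-q^{k-1}\}.$$
Fix $b$ with $c_b>0$. Then $r_b>q^{k-1}$ and $2c_b\le r_b$. In the functional $c_b\beta_{R_b}-H_{R_b}$, each $\hat g(i)$ with $i\in R_b$ has coefficient $2c_b/r_b-1\le0$. Its only positive coefficients are therefore at the points $p_i$ with $i\in R_b$. Since $G\ge g_b$, with equality at these points, induction gives
$$c_b\beta_{R_b}(G)-H_{R_b}(G)\le c_b\beta_{R_b}(g_b)-H_{R_b}(g_b)\le C_{k-1}J_{R_b}(g_b)\le C_{k-1}J_{R_b}(G).$$
By Lemma 13,
$$c_b\beta_R(G)\le c_b\beta_{R_b}(G)+96\Big(\frac{J_{R_b}(G)}{q^{k-1}}+\frac{J_R(G)}{q^k}\Big).$$
Summing over the at most $q$ indices $b$ with $c_b>0$ gives
$$c\,\beta_R(G)\le H_R(G)+\big(C_{k-1}+192\,q^{1-k}\big)J_R(G).\qquad∎$$

*Proof of the lower bound in Theorem 5.* Let $F\in\mathsf{MO}^q_{n,k}$ have error $\varepsilon$. Then $\beta_{[n]}(F)\ge\frac12-4\varepsilon$ and $H_{[n]}(F)\le J_{[n]}(F)\le2\varepsilon n$. Lemma 14 with $c=(n-q^k)/2$ gives
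$$\frac{n-q^k}2\Big(\frac12-4\varepsilon\Big)\le770\,\varepsilon n.$$
It follows that $n-q^k\le3088\,\varepsilon n$. ∎
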